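\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\al}[1]{\textsf{#1}}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.94\textwidth}{\textbf{#1}#2}}\end{center}}

\title{Sharp complexity of Objective-Function-Free regularization\\
without curvature bounds, including\\
an $\Omega(\epsilon^{-20/3})$ example for third-order models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \al{OFFAR$p$} algorithm of Gratton, Jerad and Toint finds an
$\epsilon$-approximate first-order critical point in
$\calO(\epsilon^{-(p+1)/p})$ iterations without evaluating the objective
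function, provided the derivatives of degrees two to $p$ are uniformly bounded
below. We determine its worst-case complexity without this assumption, when only
the Lipschitz constant of the $p$th derivative, the initial optimality gap and
the derivatives at the starting point are bounded, by a large enough constant.
The order is unchanged if $p\leq2$ or if there is a single variable. In all other
cases it is exactly $\epsilon^{-(p+1)(p+2)/p}$. With three variables, the lower
bound holds whichever local minimizers of the models are taken as steps. More
generally, let $p\geq3$ and consider any method which always accepts such steps
and which computes its regularization parameter deterministically from iterates
and gradients, with the usual safeguards. If it has the optimal order under the
assumption, then it needs $\Omega(\epsilon^{-(p+1)^2/p})$ iterations without it,
and this exponent is sharp. Rejecting long steps restores the optimal order, still
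without function values.
\end{abstract}

{\small\textbf{Keywords:} objective-function-free optimization (OFFO),
high-order methods, adaptive regularization, lower complexity bounds.}

\section{Introduction}

Our subject is the one assumption that separates the theory of
Objective-Function-Free Optimization (OFFO) by adaptive regularization from its
classical counterpart. The classical \al{AR$p$} algorithm \cite{BGMST,CGT}
minimizes a regularized Taylor model of degree $p$ and uses function values to
accept or reject the step. If the objective is bounded below and has a Lipschitz
$p$th derivative, it brings the gradient's norm below $\epsilon$ in
$\calO(\epsilon^{-(p+1)/p})$ iterations, which is the best possible
dimension-free order \cite{CDHS}. Gratton, Jerad and Toint \cite{GJT} obtained
the same order for \al{OFFAR$p$}, an algorithm that uses no function value and
accepts every step. Their theorem requires in addition that the derivatives of
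degrees two to $p$ be uniformly bounded below (AS.4 in
Section~\ref{algo-s}). For $p=2$, this is weak convexity. For $p\geq3$ it is more
restrictive, because a lower bound on a cubic form is also an upper bound. It
excludes every polynomial of degree four, such as Rosenbrock's function, although
these are the most obvious functions with a Lipschitz third derivative.

The parameter update of \al{OFFAR$p$} descends from first-order methods
\cite{WWB,GS}, and has led to stochastic, subspace and secant variants
\cite{GJT2,BGMT,CJW}. A different route to parameter-free methods, which raises
the power of the regularization, is taken in \cite{MT}. The examples of slow
convergence in \cite{GJT} have the exponent $(p+1)/p$, as do the lower bounds for
arbitrary deterministic derivative-only algorithms in \cite{CBS,ZS}. We know of no
slower example for \al{OFFAR$p$}. It is known, however, that models of degree
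$p\geq3$ may have remote minimizers, and that these cause unsuccessful iterations
in \al{AR$p$} \cite{CHLWZ,WLHC}. This suggests two questions. Can AS.4 be removed
from the theory of \cite{GJT}? If not, is it enough to select a better minimizer
of the model, or to change the parameter update?

We answer them for functions of $n$ variables whose Lipschitz constant, initial
gap and derivatives at the starting point are bounded by some $\kappa$. The lower
bounds require $\kappa$ to be large compared with the method's parameters, but
$\kappa$ does not depend on $\epsilon$.
\begin{itemize}
\item AS.4 can be removed if $p\leq2$ or $n=1$. Otherwise the worst-case
complexity of \al{OFFAR$p$} is $\Theta(\epsilon^{-(p+1)(p+2)/p})$. For $p=3$ the
exponent is $20/3$ instead of $4/3$, and it increases with $p$.
\item For $p\geq3$ and $n\geq3$, no choice among the local minimizers of the
models avoids this bound. Nor does a new update restore the optimal order: every
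safeguarded deterministic update that is based on iterates and gradients, and is
optimal under AS.4, needs $\Omega(\epsilon^{-(p+1)^2/p})$ iterations without it.
This exponent is sharp.
\item For $p\geq3$, the part of AS.4 that concerns the third derivative suffices
by itself. The part that concerns the Hessian does not.
\end{itemize}
The examples use a curved valley. Its Taylor model predicts a large decrease along
the valley's floor, in the manner of Peano's classical polynomial, which decreases
from the origin along a parabola. The valley is formed while the algorithm sees a
constant gradient, until the model has no short local minimizer left. These lower
bounds concern methods that accept every step. We also show that rejecting long
steps restores the optimal order, without function values and without AS.4.

Section~\ref{algo-s} describes the problems and the algorithms. Upper bounds are
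proved in Section~\ref{upper-s} and lower bounds in Section~\ref{lower-s}.
Section~\ref{safe-s} analyzes the variant that rejects long steps, and
Section~\ref{concl-s} lists some open questions.

\section{Regularization algorithms that accept every step}\label{algo-s}

We minimize $f:\R^n\to\R$ from the starting point $x_0=0$. The symbol $\|\cdot\|$
stands for the Euclidean norm and the tensor norms it induces. The assumptions are
numbered as in \cite{GJT}.

\medskip\noindent\textbf{AS.1} $f\in C^p(\R^n)$.

\noindent\textbf{AS.2} $\flow=\inf f$ is finite.

\noindent\textbf{AS.3} $\|\nabla^pf(x)-\nabla^pf(x')\|\leq L_p\|x-x'\|$ for all $x,x'$.

\noindent\textbf{AS.4} $\nabla^if(x)[d]^i\geq\kappa_{\rm high}$ for all $x$, all
$\|d\|\leq1$ and all $i\in\{2,\ldots,p\}$.

\medskip\noindent
Let $\calF_n(\kappa)$ be the set of functions on $\R^n$ satisfying AS.1--AS.3 with
\[
L_p\leq\kappa,\qquad f(0)-\flow\leq\kappa,\qquad
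\|\nabla^if(0)\|\leq\kappa\quad(i=1,\ldots,p),
\]
and let $\calF_n^+(\kappa)$ be the subset for which AS.4 holds with
$\kappa_{\rm high}=-\kappa$. We write $g_k=\nabla f(x_k)$ and
\[
T_{f,p}(x,s)=f(x)+\sum_{i=1}^p\frac{1}{i!}\nabla^if(x)[s]^i,\qquad
m_k(s)=T_{f,p}(x_k,s)+\frac{\sigma_k}{(p+1)!}\|s\|^{p+1}.
\]

\algo{Algorithm 2.1: Regularization of degree $p$ without rejection}{
\begin{description}
\item[Step 0: Initialization.] Take $\epsilon\in(0,1]$, $\theta_1>1$, $x_0=0$ and $k=0$.
\item[Step 1: Termination.] Stop if $\|g_k\|\leq\epsilon$.
\item[Step 2: Step calculation.] Choose $\sigma_k>0$, and then $s_k$ such that
\begin{equation}\label{step}
m_k(s_k)<m_k(0)\quad\mbox{and}\quad
\|\nabla_sT_{f,p}(x_k,s_k)\|\leq\theta_1\frac{\sigma_k}{p!}\|s_k\|^p.
\end{equation}
\item[Step 3: Update.] Set $x_{k+1}=x_k+s_k$, increase $k$ and return to Step 1.
\end{description}}

Every critical point of $m_k$ with value below $m_k(0)$ satisfies \eqref{step}.
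The \al{OFFAR$p$} algorithm of \cite{GJT} is the instance in which, for fixed
$\nu_0=\sigma_0>0$ and $\vartheta\in(0,1]$, and for $k\geq1$,
\begin{equation}\label{offar}
\begin{gathered}
\nu_k=\nu_{k-1}\big(1+\|s_{k-1}\|^{p+1}\big),\qquad
\mu_{1,k}=\frac{p!\|g_k\|}{\|s_{k-1}\|^p}-\theta_1\sigma_{k-1},\\
\sigma_k\in\big[\vartheta\nu_k,\max(\nu_k,\mu_{1,k})\big].
\end{gathered}
\end{equation}
For comparison, we call \al{LOGAR$p$} the instance in which
\begin{equation}\label{logar}
\sigma_k=\log\Big(e+\sum_{j<k}\|s_j\|^{p+1}\Big).
\end{equation}
A \emph{run} of a method is any sequence of iterations allowed by its definition.

\subsection{Gradient-driven methods}

We call an instance of Algorithm~2.1 in $\R^n$ \emph{gradient-driven} if the
following conditions hold.
\begin{description}
\item[G.1] $s_k$ may be any local minimizer of $m_k$ with $m_k(s_k)<m_k(0)$.
\item[G.2] $\sigma_k$ is a deterministic function of $\epsilon$ and of
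$x_0,g_0,\ldots,x_k,g_k$.
\item[G.3] For some $\sigma_{\min}>0$ and $\zeta\in(0,1]$ independent of
$\epsilon$, one always has $\sigma_k\geq\sigma_{\min}$, and one has
$\sigma_k\geq\zeta\sigma_{k-1}$ when $f$ is affine.
\end{description}
Condition G.3 is a weak form of the safeguard used in \al{AR$p$}. We say that the
method is \emph{optimal under AS.4} if, for every $\kappa$, there is a constant
$C$ such that, for all $\epsilon$, all its runs on $\calF_n^+(\kappa)$ have at most
$C\epsilon^{-(p+1)/p}$ iterations.

With steps as in G.1, \al{LOGAR$p$} is gradient-driven. So is \al{OFFAR$p$}, for
any selection in \eqref{offar} that obeys G.2, such as $\sigma_k=\nu_k$. Indeed,
we may take $\sigma_{\min}=\vartheta\nu_0$. If $f$ is affine, then
$\sigma_{k-1}\|s_{k-1}\|^p=p!\|g_k\|$, so that $\mu_{1,k}<0$ and
$\vartheta\nu_k\leq\sigma_k\leq\nu_k$. We may thus take $\zeta=\vartheta$.

\section{Evaluation complexity without AS.4}\label{upper-s}

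In this section, $A\lesssim B$ means that $A\leq CB$ for some $C>0$ depending only
on $p$, $\kappa$ and the algorithm's parameters, and not on $n$ or $\epsilon$. We
begin with two inequalities that also underlie \cite{GJT}.

\begin{lemma}\label{basic}
Suppose that AS.1 and AS.3 hold and that $s_k$ satisfies \eqref{step}. Then
\begin{align}
f(x_k+s_k)&\leq f(x_k)+\frac{L_p-\sigma_k}{(p+1)!}\|s_k\|^{p+1},\label{decr}\\
p!\,\|\nabla f(x_k+s_k)\|&\leq(L_p+\theta_1\sigma_k)\|s_k\|^p.\label{grad}
\end{align}
\end{lemma}

\begin{proof}
Combine \eqref{step} with the usual Taylor estimates
\begin{equation}\label{taylor}
|f(x+s)-T_{f,p}(x,s)|\leq\frac{L_p\|s\|^{p+1}}{(p+1)!},\qquad
\|\nabla f(x+s)-\nabla_sT_{f,p}(x,s)\|\leq\frac{L_p\|s\|^p}{p!}.
\end{equation}
\end{proof}

Following \cite{GS,GJT}, we split a run at the point where the regularization
parameter overtakes the Lipschitz constant. The complexity is governed by the
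length of the single step taken at that point.

\begin{lemma}\label{split}
Apply \al{OFFAR$p$} or \al{LOGAR$p$} to $f\in\calF_n(\kappa)$ and suppose that
$\|g_k\|>\epsilon$ for $k=0,\ldots,N$. Let $\ell$ be the largest $k\leq N$ with
$\sigma_k\leq2\kappa$, or $\ell=0$ if there is none. Set $S=\max[1,\|s_\ell\|]$.
Then
\begin{equation}\label{phase1}
\sum_{j<\ell}\|s_j\|^{p+1}\lesssim1,\qquad
\max_{j\leq\ell}\|g_j\|\lesssim1,\qquad
f(x_\ell)-\flow\lesssim1,\qquad
\|x_\ell\|\lesssim\epsilon^{-1},
\end{equation}
and
\begin{equation}\label{NS}
N\lesssim S^{p+1}\,\epsilon^{-(p+1)/p}\times
\begin{cases}
S^{(p+1)/p}&\mbox{for \al{OFFAR$p$}},\\
\log^{1/p}(e+S)&\mbox{for \al{LOGAR$p$}}.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
For \al{OFFAR$p$}, \eqref{grad} gives $\mu_{1,k}\leq\kappa$, whence
$\sigma_k\leq\max[\nu_k,\kappa]$. Moreover,
\[
\nu_0\sum_{j<\ell}\|s_j\|^{p+1}\leq\nu_\ell\leq\max[\nu_0,2\kappa/\vartheta].
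\]
This proves the first bound in \eqref{phase1}, and that $\sigma_j\lesssim1$ for
$j\leq\ell$. For \al{LOGAR$p$}, both facts are immediate from \eqref{logar}. The
second and third bounds follow from \eqref{grad} and \eqref{decr}. Both methods
have $\sigma_j\gtrsim1$, so that \eqref{grad} also gives
\begin{equation}\label{long}
\sigma_j\|s_j\|^p\gtrsim\epsilon\qquad(j<N).
\end{equation}
Hence $\|s_j\|\lesssim\epsilon^{-1}\|s_j\|^{p+1}$ for $j<\ell$, and summing yields
the last bound in \eqref{phase1}.

By \eqref{decr}, we have $f(x_{\ell+1})-\flow\lesssim S^{p+1}$ and
$\sigma_j\|s_j\|^{p+1}\leq2(p+1)!\,(f(x_j)-f(x_{j+1}))$ for $\ell<j\leq N$.
Therefore
\begin{equation}\label{energy}
\sum_{j\leq N}\sigma_j\|s_j\|^{p+1}\lesssim S^{p+1}.
\end{equation}
Let $\sigma_{\max}=\max_{j\leq N}\sigma_j$. By \eqref{long}, each of the first $N$
terms is $\gtrsim\sigma_{\max}^{-1/p}\epsilon^{(p+1)/p}$, and so
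$N\lesssim S^{p+1}\sigma_{\max}^{1/p}\epsilon^{-(p+1)/p}$. For \al{OFFAR$p$},
\eqref{energy} gives
\[
\sigma_{\max}\lesssim\nu_N\leq\nu_0+\vartheta^{-1}\sum_{j<N}\sigma_j\|s_j\|^{p+1}\lesssim S^{p+1}.
\]
For \al{LOGAR$p$}, it gives $\sigma_{\max}\lesssim\log(e+S)$.
\end{proof}

It remains to bound $S$, which is the purpose of AS.4 in \cite{GJT}.

\begin{lemma}\label{Sbound}
In Lemma~\ref{split}, one has $S\lesssim\epsilon^{-1}$. Moreover, $S\lesssim1$ in
each of the following cases:
\begin{itemize}
\item[(i)] $p\leq2$;
\item[(ii)] $n=1$;
\item[(iii)] for one $i\in\{1,\ldots,p\}$, $|\nabla^if(x)[d]^i|\leq\kappa$ for all
$x$ and all unit vectors $d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r=\|s_\ell\|$. The first part of \eqref{step} implies that
\begin{equation}\label{rb}
r^{p+1}\lesssim f(x_\ell)-T_{f,p}(x_\ell,s_\ell)
=-\sum_{i=1}^p\frac1{i!}\nabla^if(x_\ell)[s_\ell]^i.
\end{equation}
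Let $B=1+\|x_\ell\|$. Integrating AS.3 from the origin gives
$\|\nabla^if(x_\ell)\|\lesssim B^{p+1-i}$. If $r\geq B$, the right-hand side of
\eqref{rb} is thus $\lesssim Br^p$. Hence $r\lesssim B\lesssim\epsilon^{-1}$.

(i) For $p=1$, use \eqref{rb} and $\|g_\ell\|\lesssim1$. For $p=2$ and $\|d\|=1$,
\[
\flow\leq f(x_\ell+d)\leq f(x_\ell)+\|g_\ell\|+\tfrac12\nabla^2f(x_\ell)[d]^2+\kappa/6.
\]
Thus $-\nabla^2f(x_\ell)[d]^2\lesssim1$ by \eqref{phase1}, and \eqref{rb} gives
$r^3\lesssim r+r^2$.

(ii) By \eqref{phase1}, there is a constant $b\geq1$ such that $|s_j|\leq b$ for
$j<\ell$. If $|x_\ell|\leq2pb$, then $r\lesssim B\lesssim1$. Otherwise assume, by
symmetry, that $x_\ell>2pb$. Each interval $x_\ell-[2ib,(2i+1)b]$, for
$i=0,\ldots,p-1$, then contains some $x_j$ with $j\leq\ell$. By \eqref{phase1} and
\eqref{taylor}, the polynomial $\nabla_sT_{f,p}(x_\ell,\cdot)$, whose degree is at
most $p-1$, is bounded by a constant at $p$ points of $[-2pb,0]$ lying at least
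$b$ apart. Lagrange interpolation bounds its coefficients, and \eqref{rb} gives
$r\lesssim1$.

(iii) On $[0,1]$, the function $t\mapsto\nabla^if(x+td)[d]^i$ is bounded by
$\kappa$ and is within $\kappa$ of its Taylor polynomial of degree $p-i$. The
coefficients of that polynomial are therefore bounded, and in particular
$|\nabla^pf(x)[d]^p|\lesssim1$ for all $x$. Taylor's theorem now gives
$f(x_\ell+s_\ell)-T_{f,p}(x_\ell,s_\ell)\lesssim r^p$. With \eqref{rb} and
\eqref{phase1}, we obtain $r^{p+1}\lesssim1+r^p$.
\end{proof}

Substituting these bounds in \eqref{NS} proves the following result.

\begin{theorem}\label{upper}
On $\calF_n(\kappa)$, every run of \al{OFFAR$p$} has
$\calO(\epsilon^{-(p+1)(p+2)/p})$ iterations, and every run of \al{LOGAR$p$} has
$\calO(\epsilon^{-(p+1)^2/p}\log^{1/p}(e/\epsilon))$ iterations. In cases
(i)--(iii) of Lemma~\ref{Sbound}, both bounds improve to
$\calO(\epsilon^{-(p+1)/p})$. The implied constants depend only on $p$, $\kappa$
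and the algorithm's parameters.
\end{theorem}

In particular, the $\calO(\epsilon^{-3/2})$ bound of \cite{GJT} for \al{OFFAR2}
does not need weak convexity. For $p\geq3$, AS.4 with $i=3$ alone implies case
(iii), as is seen by replacing $d$ with $-d$. Both methods are therefore optimal
under AS.4.

\section{Lower bounds}\label{lower-s}

Let $p\geq3$. To see the mechanism, consider the nonnegative function
$(Rz-y^2)^2$, whose fourth derivative does not depend on $R$. Its cubic Taylor
polynomial at the origin equals $-y^4$ on the valley's floor $z=y^2/R$. A small
regularization parameter does not offset this spurious decrease until $|y|$ is of
order $R$. We will reach such a valley, with $R$ of order $\epsilon^{-1}$, from a
point where all higher derivatives vanish. The main difficulty is to prevent local
minimizers of intermediate length from appearing on the way, since such steps
would let the algorithm increase $\sigma_k$ in time.

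\subsection{A family of models}

Set $\iota=0$ if $p=3$ and $\iota=1$ if $p\geq4$. For $(a,t,u)\in\R^3$, define
\[
v=u-\iota t^2,\qquad q=ut^{p-3}\big(t^2+(p+1)u^2\big),\qquad
\rho=\sqrt{t^2+u^2},\qquad r=\sqrt{a^2+\rho^2},
\]
with $t^0=1$. The polynomial $v^2$ has degree at most $p$, and $q$ is homogeneous
of degree $p$. We study
\begin{equation}\label{M}
M(a,t,u)=-\tau\alpha^pa-\omega at+v^2-bq+\frac{\tau}{p+1}r^{p+1},
\end{equation}
where $\tau,\alpha>0$, $b\geq0$ and $0\leq\omega\leq\tau\alpha^{p-1}$. With
$\Lambda=\tau r^{p-1}$, its critical points solve
\begin{align}
\Lambda a&=\tau\alpha^p+\omega t,\label{ea}\\
\Lambda t&=\omega a+4\iota tv+b\,\partial_tq,\label{et}\\
\Lambda u&=-2v+b\,\partial_uq.\label{eu}
\end{align}
All of them satisfy
\begin{equation}\label{asmall}
|a|\leq2\alpha.
\end{equation}
This is clear if $r<\alpha$. Otherwise $\Lambda\geq\tau\alpha^{p-2}r$, while the
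right-hand side of \eqref{ea} is at most $2\tau\alpha^{p-1}r$ in absolute value.

Our first lemma excludes minimizers at intermediate distances from the axis
$\rho=0$, for all values of the regularization parameter at once.

\begin{lemma}\label{gap}
For every $\beta>0$ there is $\delta_1>0$, depending only on $p$ and $\beta$, with
the following property. If $b\leq\beta$, every local minimizer of $M$ with
$\omega at\leq0$ satisfies $\rho=0$ or $\rho>\delta_1$.
\end{lemma}

\begin{proof}
Consider such a minimizer with $\rho>0$, and let
$\calD=t\partial_t+2u\partial_u$. Restricting $M$ to the curve
$\theta\mapsto(a,e^\theta t,e^{2\theta}u)$ shows that $\calD M=0$ and
$\calD^2M\geq0$. For $U=M+bq$, we compute
\begin{align*}
\calD U&=-\omega at+4v^2+\tau r^{p-1}(t^2+2u^2)>0,\\
\calD^2U&=-\omega at+16v^2
+\tau\big[(p-1)r^{p-3}(t^2+2u^2)^2+r^{p-1}(2t^2+8u^2)\big].
\end{align*}
We have $(t^2+2u^2)/r^2\leq1+u^2/\rho^2$ and
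$2t^2+8u^2\leq(2+4u^2/\rho^2)(t^2+2u^2)$. The three terms of $\calD U$ are
nonnegative and $p+1\geq4$, so that
\begin{equation}\label{ratioU}
\frac{\calD^2U}{\calD U}\leq p+1+\frac{(p+3)u^2}{t^2+u^2}.
\end{equation}
On the other hand,
\[
\calD q=(p+1)ut^{p-3}\big[t^2+(p+3)u^2\big],\qquad
\calD^2q=(p+1)ut^{p-3}\big[(p+1)t^2+(p+3)^2u^2\big].
\]
Since $b\calD q=\calD U>0$, we have $u\neq0$. Since also $b\calD^2q\leq\calD^2U$,
\[
\frac{\calD^2U}{\calD U}\geq\frac{\calD^2q}{\calD q}
=p+1+\frac{2(p+3)u^2}{t^2+(p+3)u^2}.
\]
Comparison with \eqref{ratioU} gives $t^2\leq(p+1)u^2$. If $|u|\leq1/(2p+2)$, it
follows that $|v|\geq|u|/2$, and thus that
\[
u^2\leq4v^2\leq\calD U=b\calD q\leq C_p\beta|u|^p,
\]
where $C_p$ depends only on $p$. In all cases, therefore,
$\rho\geq|u|\geq\min[1/(2p+2),(C_p\beta)^{-1/(p-2)}]$. We take for $\delta_1$ half
of this number.
\end{proof}

We next show that, once $b$ is large, the small term $-\omega at$ removes the
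minimizer on the axis without creating another one nearby.

\begin{lemma}\label{trigger}
Let $\bar\tau>0$ and $\beta=3\max[1,10^{p-1}\bar\tau]$. There is
$\delta\in(0,\min[\delta_1,1/\beta]]$, depending only on $p$ and $\bar\tau$, with
the following property. If $\tau\leq\bar\tau$, $\alpha\leq\delta$, $b=\beta$ and
$\omega=\tau\alpha^{p-1}$, every local minimizer of $M$ satisfies $\rho>\delta$.
\end{lemma}

\begin{proof}
Suppose that a local minimizer has $\rho\leq\delta$. Then $r\leq3\delta$ by
\eqref{asmall}. If $\rho=0$, then \eqref{et} gives $a=0$, contradicting
\eqref{ea}. Hence $\rho>0$, and Lemma~\ref{gap} shows that $at>0$. Equation
\eqref{eu} reads
\[
u\big[2+\Lambda-3(p+1)\beta ut^{p-3}\big]=t^2\big[2\iota+\beta t^{p-3}\big].
\]
For $\delta$ small enough, the left bracket lies in $[1,3]$ and the right one in
$[1,\beta]$. (The latter equals $\beta$ if $p=3$, and is close to $2$ otherwise.)
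Thus
\begin{equation}\label{ut}
t^2/3\leq u\leq\beta t^2\leq|t|\leq1/3.
\end{equation}
Adding $2\iota t$ times \eqref{eu} to \eqref{et} eliminates $v$. After division by
$t$, we obtain
\begin{equation}\label{reduced}
\Lambda(1+2\iota u)=\omega\,\frac at+\beta t^{p-3}\,\Xi,
\end{equation}
where
\[
\Xi=(p-1)u+(p-3)(p+1)\frac{u^3}{t^2}+2\iota\big(t^2+3(p+1)u^2\big)\geq\frac23t^2.
\]
The left-hand side of \eqref{reduced} lies in $[\Lambda,2\Lambda]$. Note also that
$\Lambda=\omega(r/\alpha)^{p-1}$.

Suppose first that $t^{p-3}>0$. Both terms on the right of \eqref{reduced} are then
positive, so each is at most $2\Lambda$. For the second, this gives
$\beta|t|^{p-1}\leq3\bar\tau r^{p-1}$, whence $|t|\leq r/10$ and, by \eqref{ut},
$|a|\geq9r/10$. For the first, it then gives $\omega\leq2\Lambda/9$. Now
\eqref{ea} implies that
\[
\tau\alpha^p=|\Lambda a-\omega t|\geq\tfrac12\Lambda r=\tfrac12\tau r^p.
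\]
Hence $\Lambda\leq2\omega\leq4\Lambda/9$, which is impossible.

Suppose next that $t^{p-3}<0$, so that $t<0$ and $a<0$. Then \eqref{reduced} and
\eqref{ea} give
\[
\Lambda|t|\leq\omega|a|\qquad\mbox{and}\qquad\omega|t|=\omega\alpha+\Lambda|a|.
\]
The equality shows that $r\geq|t|>\alpha$, so that $\Lambda>\omega$. The
inequality now gives $|t|<|a|$ and the equality gives $|t|>|a|$, which is again
impossible.
\end{proof}

\subsection{Slow convergence of gradient-driven methods}

Fix a $C^\infty$ function $\psi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to
$1$ on $[1,\infty)$, and let $C_\psi=\max_{1\leq i\leq p}\sup|\psi^{(i)}|$. Fix
also a nonnegative $C^\infty$ function $\Psi$ with compact support such that
$\Psi(y)=10-y$ on $[-1,9]$. We denote the first coordinate of $x$ by $\xi$, and
the first coordinate vector by $e_1$.

\begin{lemma}\label{jump}
Let $p\geq3$, and consider a gradient-driven method in $\R^n$ which is optimal
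under AS.4. Suppose that $n\geq3$, or that $n=2$ and the steps are global
minimizers of the models. Then there are $\kappa,c,\epsilon_0>0$ such that, for
each $\epsilon\leq\epsilon_0$, some $f\in\calF_n(\kappa)$ has the following
property. Every run on $f$ contains a step with $\|s_k\|\geq c/\epsilon$, and this
step is followed by at least
\[
c\,\underline\sigma^{1/p}\,\epsilon^{-(p+1)^2/p}
\]
iterations, where $\underline\sigma=\inf_{j>k}\sigma_j$.
\end{lemma}

\begin{proof}
No constant below depends on $\epsilon$. We first treat the case $n=3$.

\medskip\noindent\emph{The reference run.}
On the affine function $-2\epsilon\xi$, each model has a single critical point.
The method thus generates well-defined parameters $\hat\sigma_k$ and iterates
$\xi_ke_1$, where
\[
\xi_{k+1}=\xi_k+h_k,\qquad h_k=(2\,p!\,\epsilon/\hat\sigma_k)^{1/p}.
\]
By G.3, we have $h_k\leq1$ for all $k$ if $\epsilon$ is small. The functions
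$\Psi(2\epsilon\xi)$ all belong to one class $\calF_n^+(\kappa')$. On them, the
method follows the reference run, and does not stop, as long as
$\xi_k\leq4/\epsilon$. By optimality under AS.4, there are at most
$C\epsilon^{-(p+1)/p}$ such indices. The steps taken from points
$\xi_k\in[2/\epsilon,4/\epsilon]$ have total length at least $1/\epsilon$. One of
them, of index $k_*\geq1$, therefore satisfies $h_{k_*}\geq\epsilon^{1/p}/C$. Using
G.3 again, we find that
\begin{equation}\label{kstar}
\frac2\epsilon\leq\xi_{k_*}\leq\frac4\epsilon\qquad\mbox{and}\qquad
\frac{\max[\hat\sigma_{k_*-1},\hat\sigma_{k_*}]}{p!}\leq\bar\tau:=\frac{2C^p}{\zeta}.
\end{equation}

\medskip\noindent\emph{The function.}
Take $\beta$ and $\delta$ from Lemma~\ref{trigger}, and set
\[
\lambda=\min\Big[1,\frac{\sigma_{\min}}{17C_\psi\,p!}\Big],\qquad
R=\frac\lambda\epsilon,\qquad C_0=(p+1)^2\beta^2.
\]
We assume $\epsilon$ small enough that $R\geq2/\delta$. Let
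$\chi=1-\psi(2\rho/\delta-1)$, which equals $1$ for $\rho\leq\delta/2$ and $0$ for
$\rho\geq\delta$. Define
\begin{align*}
W(a,t,u)&=\psi(\lambda a)\,v^2-\beta\,\psi(\lambda a-1)\,q+C_0\rho^{p+1},\\
F(a,t,u)&=\chi\,\big[R^{-(p+1)}\Psi(2\lambda a)+W(a,t,u)\big]
+(1-\chi)\,\Psi\big(2\lambda R^{-(p+1)}a\big).
\end{align*}
Next let $\underline h=(2\epsilon/\bar\tau)^{1/p}$, so that
$\underline h\leq\min[h_{k_*-1},h_{k_*}]$ by \eqref{kstar}. Fix a $C^\infty$
function $\varphi$ with support in the open unit ball of $\R^3$ such that
$\varphi(y)=y_1y_2$ near the origin. We set
\begin{equation}\label{fdef}
f(x)=R^{p+1}F(x/R)+E(x),\qquad
E(x)=-\frac{2\epsilon\,\underline h^2}{h_{k_*}}\,
\varphi\Big(\frac{x-\xi_{k_*}e_1}{\underline h}\Big).
\end{equation}

Let us check that $f\in\calF_3(\kappa)$ for a fixed $\kappa$. We have
$|q|\leq(p+1)(|v|+\rho^2)\rho^{p-1}$ and $2p-2\geq p+1$. Hence, for $\rho\leq1$,
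\[
\beta|q|\leq v^2+\tfrac14(p+1)^2\beta^2\rho^{2p-2}+(p+1)\beta\rho^{p+1}
\leq v^2+C_0\rho^{p+1}.
\]
Since $\psi(\lambda a)=1$ wherever $\psi(\lambda a-1)\neq0$, this shows that
$W\geq0$ for $\rho\leq1$. Thus $F\geq0$ and $f\geq-2\sup|\varphi|$.

The function $\rho^{p+1}$ has a Lipschitz $p$th derivative, and its derivatives of
degree at most $p$ vanish on the axis. As $\lambda\leq1\leq R$, the Lipschitz
constant of $\nabla^pF$ is bounded independently of $\epsilon$, and the scaling in
\eqref{fdef} preserves it. The derivative of degree $p+1$ of $E$ is bounded by a
multiple of $2\epsilon\underline h^{-p}=\bar\tau$. Finally, $E$ vanishes near
$\xi_ke_1$ for all $k<k_*$. In particular $f(0)=10$, $\nabla f(0)=-2\epsilon e_1$
and $\nabla^if(0)=0$ for $2\leq i\leq p$.

\medskip\noindent\emph{The long step.}
The gradient of $f$ is $-2\epsilon e_1$ at $\xi_ke_1$ for all $k\leq k_*$. Suppose
that a run on $f$ has followed the reference run up to $x_k=\xi_ke_1$, with
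$k\leq k_*$. By G.2, $\sigma_k=\hat\sigma_k$. Write $s=R(a,t,u)$,
$\tau=\sigma_k/p!$ and $\alpha=h_k/R\leq\delta$. Since
$2\epsilon=\tau h_k^p$, we have
\[
M_k:=\frac{m_k(s)-m_k(0)}{R^{p+1}}=-\tau\alpha^pa+P(a,t,u)+\frac\tau{p+1}r^{p+1},
\]
where $P$ collects the contributions of $W$ and $E$. We distinguish three cases.

(a) Suppose that $\xi_k\leq1/\epsilon$. Then $P$ is the Taylor polynomial of
degree $p$ of $\psi(\epsilon\xi_k+\lambda a)v^2$, namely
\[
P=A_{p-2}(a)\,u^2-2\iota A_{p-3}(a)\,ut^2+\iota A_{p-4}(a)\,t^4.
\]
Here $A_i$ is the Taylor polynomial of degree $i$ of
$a\mapsto\psi(\epsilon\xi_k+\lambda a)$, and the last two terms are absent if
$p=3$. We have $|A_i(a)-\psi(\epsilon\xi_k+\lambda a)|\leq C_\psi\lambda|a|^{i+1}$
and $\psi\geq0$, so that $P\geq-4C_\psi\lambda r^{p-1}\rho^2$. As $\calD P=4P$, we
obtain
\[
\calD M_k\geq(\tau-16C_\psi\lambda)\,r^{p-1}\rho^2,
\]
which is positive if $\rho>0$. Every critical point thus has $\rho=0$, and then
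$a=\alpha$. The step is the reference step $h_ke_1$.

(b) Suppose that $\xi_k>1/\epsilon$ and $k<k_*$. Because $q$ is homogeneous of
degree $p$, $M_k$ is the function \eqref{M} with $\omega=0$ and
$b=\beta\psi(\epsilon\xi_k-1)$. By Lemma~\ref{gap}, either the step is the
reference step, or it has $\rho>\delta$.

(c) Suppose that $k=k_*$. The function $E$ contributes
$-2\epsilon R^{1-p}at/h_k=-\tau\alpha^{p-1}at$ to $P$. By \eqref{kstar}, $M_k$
satisfies the assumptions of Lemma~\ref{trigger}, and the step has $\rho>\delta$.

Every run therefore leaves the axis at some iteration $k\leq k_*$ with
$\xi_k>1/\epsilon$, by a step such that $\rho>\delta$. In particular,
$\|s_k\|\geq\delta\lambda/\epsilon$.

\medskip\noindent\emph{The remaining iterations.}
By \eqref{asmall}, the first coordinate of $x_{k+1}$ is within $2$ of $\xi_k$, and
so lies in $[0,5/\epsilon]$. The distance from $x_{k+1}$ to the axis exceeds
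$\delta R\geq2$. At such distances,
$f=R^{p+1}\Psi(2\epsilon\xi/R^{p+1})$. This function is locally affine with
gradient $-2\epsilon e_1$ for $0\leq\xi\leq4R^{p+1}/\epsilon$. Until $\xi$ leaves
that interval, the method cannot stop, and its steps are
$(2\,p!\,\epsilon/\sigma_j)^{1/p}e_1$. The distance to be covered is at least
$(4R^{p+1}-5)/\epsilon\geq R^{p+1}/\epsilon$. The number of these steps is thus at
least
\[
\frac{R^{p+1}}{\epsilon}\Big(\frac{\underline\sigma}{2\,p!\,\epsilon}\Big)^{1/p}
=\frac{\lambda^{p+1}}{(2\,p!)^{1/p}}\;\underline\sigma^{1/p}\,\epsilon^{-(p+1)^2/p}.
\]

\medskip\noindent\emph{Other dimensions.}
If $n>3$, we let $f$ be independent of the additional variables. The corresponding
components vanish at every nonzero critical point of a model, and the proof is
unchanged.

If $n=2$, we delete the variable $t$ and the term $E$, and take $v=u$, $q=u^p$ and
$\rho=|u|$. The verification that $f\in\calF_2(\kappa)$ and case (a) are
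unchanged. In cases (b) and (c),
\begin{equation}\label{M2}
M_k=-\tau\alpha^pa+u^2-bu^p+\frac\tau{p+1}r^{p+1}.
\end{equation}
Its critical points satisfy $0<a\leq\alpha$ and $2u^2\leq p\beta|u|^p$. With
$\delta=\min[1/3,(p\beta)^{-1/(p-2)}]$, they thus have $u=0$ or $|u|>\delta$. In
case (c), we have $b=\beta\geq2+\bar\tau$, and so $M_k(0,1)\leq-1$. On the axis,
$M_k\geq-\bar\tau\alpha^{p+1}>-1$ for small $\epsilon$. Every global minimizer
therefore has $|u|>\delta$, and we conclude as before.
\end{proof}

We may now state our main result.

\begin{theorem}\label{lower}
Let $p\geq3$, and consider a gradient-driven method in $\R^n$ which is optimal
under AS.4. Suppose that $n\geq3$, or that $n=2$ and the steps are global
minimizers of the models. Then there are $\kappa,c,\epsilon_0>0$ such that, for
each $\epsilon\leq\epsilon_0$, there is $f\in\calF_n(\kappa)$ on which every run
has at least
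\[
c\,\epsilon^{-(p+1)^2/p}
\]
iterations. If the method is a gradient-driven instance of \al{OFFAR$p$}, every run
has at least
\[
c\,\epsilon^{-(p+1)(p+2)/p}
\]
iterations.
\end{theorem}

\begin{proof}
The first bound follows from Lemma~\ref{jump} and
$\underline\sigma\geq\sigma_{\min}$. For \al{OFFAR$p$}, the long step and
\eqref{offar} give
$\underline\sigma\geq\vartheta\nu_{k+1}\geq\vartheta\nu_0(c/\epsilon)^{p+1}$. This
contributes a further factor of order $\epsilon^{-(p+1)/p}$.
\end{proof}

Together with Theorem~\ref{upper}, this settles the complexity of \al{OFFAR$p$}
for every degree and every dimension.

\begin{corollary}\label{exact}
Fix $p\geq1$, $n\geq1$ and the parameters of \al{OFFAR$p$}, and let $\kappa$ be
large enough. As $\epsilon\to0$, the largest number of iterations in a run of
\al{OFFAR$p$} on a function of $\calF_n(\kappa)$ is
\[
\Theta\big(\epsilon^{-(p+1)/p}\big)\quad\mbox{if $p\leq2$ or $n=1$},\qquad
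\Theta\big(\epsilon^{-(p+1)(p+2)/p}\big)\quad\mbox{otherwise}.
\]
\end{corollary}

\begin{proof}
The upper bounds are those of Theorem~\ref{upper}. For the lower bounds, take
$\sigma_k=\nu_k$ and global minimizers as steps. The second bound then follows from
Theorem~\ref{lower}. For the first, which is already in \cite{GJT}, note that the
run on $\Psi(2\epsilon\xi)$ must cover a distance $4/\epsilon$ by steps of length
at most $(2\,p!\,\epsilon/\nu_0)^{1/p}$.
\end{proof}

Three comments delimit Theorem~\ref{lower}. First, the exponent $(p+1)^2/p$ cannot
be increased, since \al{LOGAR$p$} attains it up to a logarithmic factor.

Second, optimality under AS.4 cannot be weakened by any unbounded factor. Take
$\sigma_k=\sigma(\epsilon)\geq1$ for all $k$, where $\sigma(\epsilon)$ tends to
infinity arbitrarily slowly as $\epsilon\to0$. Once $\sigma(\epsilon)\geq2\kappa$,
Lemma~\ref{basic} bounds the number of iterations on $\calF_n(\kappa)$ by
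$\calO(\sigma(\epsilon)^{1/p}\epsilon^{-(p+1)/p})$. For gradient-driven methods, it
is thus the demand for the exact optimal order on $\calF_n^+(\kappa)$ that costs a
factor $\epsilon^{-(p+1)}$ on $\calF_n(\kappa)$.

Third, our function depends on $\epsilon$, like those of \cite{GJT}. For
\al{OFFAR$p$} with choices that do not depend on $\epsilon$, this is unavoidable.
In a fixed infinite run, all steps taken while
$\nu_k\leq\max[\nu_0,2\kappa/\vartheta]$ are bounded by a constant, except possibly
the last. The quantity $S$ in \eqref{NS} is then bounded as $\epsilon\to0$, by a
number that depends on the run. What fails without AS.4 is a uniform bound of
optimal order.

\subsection{Weak convexity is not sufficient}

We saw that AS.4 with $i=3$ alone preserves the optimal order. We now show that
AS.4 with $i=2$ alone does not.

\begin{theorem}\label{weak}
Let $p\geq3$ and fix the parameters of \al{OFFAR$p$}. There are
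$\kappa,c,\epsilon_0>0$ such that, for each $\epsilon\leq\epsilon_0$, there is
$f\in\calF_2(\kappa)$ with $\nabla^2f\succeq-\kappa I$ on which some run of
\al{OFFAR$p$} has at least $c\,\epsilon^{-(p+3)/p}$ iterations.
\end{theorem}

\begin{proof}
Let $\bar\tau=4+\nu_0/p!$ and $\beta=2+\bar\tau$. Take a $C^\infty$ function $w$
with compact support such that $w(u)=u^2-\beta u^p$ near zero. Choose $C_1>0$ such
that $w''(u)+C_1p(p+1)|u|^{p-1}\geq1$ for all $u$. With $R=\epsilon^{-2/(p+1)}$ and
$u=z/R$, define
\[
f(\xi,z)=\Psi(2\epsilon\xi)+V(\xi,z),\qquad
V(\xi,z)=R^{p+1}\big[\psi(\epsilon\xi)^2w(u)+C_1|u|^{p+1}\big].
\]
The function $V$ is convex in $z$, and $V=\partial_zV=0$ at $z=0$. Hence $V\geq0$.
Since $\epsilon R\leq1$, we see as before that $f\in\calF_2(\kappa)$ for a fixed
$\kappa$. For a direction $d=(d_1,d_2)$, put $y=d_2/(\epsilon R)$. Using
$\epsilon^2R^{p+1}=1$, we find that
\[
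\nabla^2V[d]^2\geq(\psi^2)''w\,d_1^2+4\psi\psi'w'\,d_1y+\psi^2y^2
\geq\big[(\psi^2)''w-4(\psi'w')^2\big]d_1^2.
\]
Thus $\nabla^2f\succeq-\kappa I$, after increasing $\kappa$ if necessary.

Take $\sigma_k=\nu_k$. While $\xi_k<1/\epsilon$, use the steps $h_ke_1$, which are
critical points of the models and satisfy \eqref{step}. Then
$\nu_k=\nu_0+2\,p!\,\epsilon\xi_k$. At the first $k$ with $\xi_k\geq1/\epsilon$, we
have $\xi_k\leq2/\epsilon$ for small $\epsilon$, and so $\sigma_k/p!\leq\bar\tau$.
From this iteration on, use global minimizers. The scaled model at iteration $k$ is
\eqref{M2} with $b=\beta$. As shown there, $\|s_k\|\geq\delta R$, and the first
coordinate of $x_{k+1}$ lies in $[1/\epsilon,3/\epsilon]$. Hence
$\sigma_j\geq\nu_0\delta^{p+1}\epsilon^{-2}$ for $j>k$.

For $1/\epsilon\leq\xi\leq4/\epsilon$, $f$ is the sum of $-2\epsilon\xi$ and a
function of $z$. The algorithm cannot stop in this strip, and the first component
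of its steps satisfies $\sigma_j\|s_j\|^{p-1}[s_j]_1=2\,p!\,\epsilon$. Therefore
\[
0<[s_j]_1\leq(2\,p!\,\epsilon/\sigma_j)^{1/p}=\calO(\epsilon^{3/p}).
\]
The distance that remains to be covered is at least $1/\epsilon$, and the result
follows.
\end{proof}

\section{Rejecting long steps, and second-order optimality}\label{safe-s}

The second-order algorithm \al{MOFFAR$p$} of \cite{GJT} stops only when
\begin{equation}\label{stop2}
\|g_k\|\leq\epsilon_1\quad\mbox{and}\quad\lambda_{\min}[\nabla^2f(x_k)]\geq-\epsilon_2.
\end{equation}
Besides \eqref{step}, it requires that, for some $\theta_2>1$,
\begin{equation}\label{step2}
\lambda_{\min}[\nabla_s^2T_{f,p}(x_k,s_k)]\geq-\theta_2\frac{\sigma_k}{(p-1)!}\|s_k\|^{p-1}.
\end{equation}
Local minimizers of $m_k$ satisfy \eqref{step2}, and the choice $\sigma_k=\nu_k$ is
allowed. For $p\geq3$ and $n\geq2$, Theorem~\ref{lower} thus shows that this
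algorithm may also need $\Omega(\epsilon_1^{-(p+1)(p+2)/p})$ iterations without
AS.4.

Our examples point to a remedy for both algorithms, which is to discard long steps.
Discarding steps before any evaluation of $f$ was proposed for \al{AR$p$} in
\cite{CHLWZ}, with a different test.

\algo{Algorithm 5.1: OFFO regularization with rejection of long steps}{
\begin{description}
\item[Step 0: Initialization.] Take $x_0$, $\sigma_0>0$, $\theta_1,\theta_2>1$,
$\epsilon_1,\epsilon_2\in(0,1]$ and $k=0$.
\item[Step 1: Termination.] Stop if \eqref{stop2} holds.
\item[Step 2: Step calculation.] Find $s_k$ satisfying \eqref{step} and \eqref{step2}.
\item[Step 3: Update.] Set $x_{k+1}=x_k+s_k$ if $\|s_k\|\leq1$, and $x_{k+1}=x_k$
otherwise. Set
\[
\eta_k=\min[1,\|s_k\|]^{p+1},\qquad\sigma_{k+1}=(1+\eta_k)\sigma_k.
\]
Increase $k$ and return to Step 1.
\end{description}}

\begin{theorem}\label{safe}
Suppose that AS.1--AS.3 hold and that $p\geq2$. Let $L=\max[L_p,\sigma_0]$ and
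\[
\Gamma=(p+1)!\,(f(x_0)-\flow)+L\log_2(2L/\sigma_0).
\]
Then Algorithm~5.1 satisfies \eqref{stop2} after at most
\[
1+\log_2\Big(\frac{6\Gamma}{\sigma_0}\Big)
\max\left[1,\Big(\frac{7\theta_1\Gamma}{\epsilon_1}\Big)^{\frac{p+1}p},
\Big(\frac{7\theta_2\Gamma}{\epsilon_2}\Big)^{\frac{p+1}{p-1}}\right]
\]
iterations. If the conditions on eigenvalues are omitted from the algorithm, the
bound holds for all $p\geq1$, without the term in $\epsilon_2$.
\end{theorem}

\begin{proof}
Since $2^\eta\leq1+\eta\leq2$ on $[0,1]$, we have $\sigma_{k+1}\leq2\sigma_k$ and
\begin{equation}\label{sumeta}
\sum_{j<k}\eta_j\leq\log_2(\sigma_k/\sigma_0).
\end{equation}
By \eqref{decr}, iteration $j$ can increase $f$ only if $\sigma_j\leq L$, and then
by at most $L\eta_j/(p+1)!$. By \eqref{sumeta}, the $\eta_j$ of these iterations
sum to at most $\log_2(2L/\sigma_0)$. Hence $(p+1)!\,(f(x_k)-\flow)\leq\Gamma$ for
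all $k$. If $\|s_k\|>1$, then \eqref{decr} and $f(x_k+s_k)\geq\flow$ imply that
$\sigma_k\leq L+\Gamma\leq2\Gamma$.

Suppose that $\sigma_k$ exceeds $2\Gamma$ at some point. It is at most $4\Gamma$
when this first happens. From then on every step is accepted and $\sigma_j\geq2L$,
so that
\[
\sigma_{j+1}-\sigma_j=\sigma_j\|s_j\|^{p+1}\leq2(p+1)!\,\big(f(x_j)-f(x_{j+1})\big).
\]
Summing shows that $\sigma_k\leq6\Gamma$ for all $k$.

Consider now an iteration $j$ such that \eqref{stop2} fails at $x_{j+1}$. If its
step is rejected, then $\eta_j=1$. If it is accepted and $\|g_{j+1}\|>\epsilon_1$,
then \eqref{grad} gives $\|s_j\|^p\geq\epsilon_1/(7\theta_1\Gamma)$. In the
remaining case, we use \eqref{step2} and the Taylor estimate
\[
\|\nabla^2f(x_{j+1})-\nabla_s^2T_{f,p}(x_j,s_j)\|\leq\frac{L_p}{(p-1)!}\|s_j\|^{p-1}
\]
to obtain $\|s_j\|^{p-1}\geq\epsilon_2/(7\theta_2\Gamma)$. Inserting these lower
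bounds in \eqref{sumeta} completes the proof.
\end{proof}

This bound involves neither AS.4 nor the size of the derivatives at $x_0$.

\section{Conclusions and Perspectives}\label{concl-s}

We have determined when the curvature assumption of \cite{GJT} can be removed. It
is superfluous for models of degree at most two and for univariate problems. In all
other cases, removing it multiplies the worst-case exponent of \al{OFFAR$p$} by
$p+2$. For $p\geq3$ and three or more variables, it multiplies the exponent of
every optimal gradient-driven method by at least $p+1$. Function values serve two
purposes in \al{AR$p$}: they tune the regularization parameter, and they reject
steps. Our results show that high-order gradient-driven methods need a substitute
for the second of these if they are to keep the optimal order, and that a test on
the step's length is one.

Several questions remain open. We do not know the exact exponent of \al{OFFAR$p$}
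on weakly convex functions for $p\geq3$. It lies between $(p+3)/p$ and
$(p+1)(p+2)/p$. We also do not know whether convexity can replace AS.4. Our lower
bound covers every choice of local minimizers only when $n\geq3$, and it does not
cover every choice of the inexact steps allowed by \eqref{step}. Finally, the exact
dependence of \al{MOFFAR$p$} on $\epsilon_2$ without AS.4 remains to be found.

\end{document}
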